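# Agnostic Query Learning of Halfspaces under Unknown Log-Concave Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agnostic learning of halfspaces in $\mathbb{R}^d$ with membership queries. Under the standard Gaussian, queries are known to reduce the time needed for excess error $\epsilon$ from $d^{O(1/\epsilon^2)}$ to $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$. We ask whether this speed-up extends to unknown log-concave marginals, and show that it does not, assuming hardness of sparse noisy parity. The proof converts a query learner with excess error $\epsilon$ into a Gaussian learner that makes no queries and has excess error $O(\epsilon^{1/3})$. We also show that the cube root is optimal. For every log-concave marginal whose density is within a factor of two of the Gaussian, we give a learner with running time $d^{O(\epsilon^{-2/3})}2^{\mathrm{poly}(1/\epsilon)}$, and we prove a matching $d^{\Omega(\epsilon^{-2/3})}$ lower bound for statistical learners with membership queries. For density ratios with $s$ bounded derivatives, the optimal exponent is $\Theta(\epsilon^{-2/(s+1)})$.

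## 1 Introduction

In agnostic learning, one seeks a classifier that competes with the best member of a given class, with no assumptions on the labels [1]. Efficient algorithms require assumptions on the inputs instead. A standard choice is that the marginal distribution is log-concave but otherwise unknown. Polynomial regression then learns halfspaces in time polynomial in $d$, with an exponent that grows as the excess error $\epsilon$ decreases [2].

Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [3] showed that this growing exponent disappears if the learner may request labels at points of its choice. Their result assumes an exactly Gaussian marginal. At the other extreme, Feldman [4] showed that queries give no advantage when the marginal is arbitrary. To our knowledge, it has remained open on which side the log-concave case falls.

In this paper, we resolve this question, and determine how much queries help for log-concave marginals near the Gaussian.

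**Related Work:** Under the Gaussian and without queries, $L_1$ regression learns halfspaces in time $d^{O(1/\epsilon^2)}$ [2, 5]. This is optimal for statistical query algorithms [6], and hardness for general algorithms follows from sparse noisy parity [7] or Learning with Errors (LWE) [8, 9]. Recent work extends the upper bound to other classes and to proper learning [10, 11], and gives approximate guarantees under log-concave marginals [12]. None of these lower bounds allows membership queries. The hardness result in [3] allows them, but only concerns proper learners.

Queries are known to be unhelpful in several distribution-free settings [13, 4]. Closest to our reduction is the work of Lange and Qiao [14] on testable learning, from which we take the idea of fixing a random label function and selecting examples that agree with it. The resulting marginal is irregular, which suffices there because a testable learner must be sound on every marginal. Our learner is only required to succeed on log-concave marginals, so the selection must preserve log-concavity.

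Our algorithm uses the influence matrix of [3], the boosting potential of Kalai and Kanade [15], and band-limited approximation as in [5]. It also enlarges a subspace in rounds, in the spirit of [16].

**Contributions:** We give (i) a reduction that removes the queries from any learner for isotropic log-concave marginals, whether proper or not; (ii) a query learner for log-concave marginals near the Gaussian, with no smoothness assumption; and (iii) matching bounds for smoother marginals. The table shows the exponent of $d$ for fixed $\epsilon$, with lower bounds for statistical learners. The bold entries are new.

| Marginal | Examples only | Examples and queries |
|---|---|---|
| Standard Gaussian | $\Theta(\epsilon^{-2})$ | $O(1)$ [3] |
| Unknown, log-concave, within a factor of two of the Gaussian | $\Theta(\epsilon^{-2})$ | $\boldsymbol{\Theta(\epsilon^{-2/3})}$ |
| Unknown $C^s$ perturbation of the Gaussian | $\Theta(\epsilon^{-2})$ | $\boldsymbol{\Theta(\epsilon^{-2/(s+1)})}$ |

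## 2 Problem Statement

There is an unknown distribution $\mu$ on $\mathbb{R}^d$ and an unknown measurable label function $y:\mathbb{R}^d\to\{\pm1\}$. A *query learner* may draw independent examples $(x,y(x))$ with $x\sim\mu$, and may request $y(x)$ at any point. It outputs a classifier $h$ that can be evaluated within the learner's time bound, with no further access to $y$. We count real arithmetic operations and Gaussian draws at unit cost.

**Model for the Marginals:** Let $\gamma$ be the standard Gaussian measure, and write $p=d\mu/d\gamma$. We consider two families.

- $\mathcal{L}$ consists of the log-concave $\mu$ with $\frac12\le p\le2$.
- For an integer $s\ge0$ and $\eta\in(0,\frac14]$, $\mathcal{P}_s(\eta)$ consists of the $\mu$ with $p\in C^s$ and
$$|\partial_v^j(p-1)(x)|\le\eta\quad\text{for all }x,\text{ all unit vectors }v,\text{ and }0\le j\le s. \tag{1}$$

The negative log-density of $\mu$ has second derivative $1-\partial_v^2p/p+(\partial_vp/p)^2$ in direction $v$. For $s\ge2$, this lies in $[1-2\eta,1+2\eta]$, and hence $\mathcal{P}_s(\eta)\subset\mathcal{L}$. We call $\mu$ *isotropic* if it has mean zero and identity covariance.

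**Excess Error:** Let $\mathrm{err}(h)=\Pr_\mu[h(x)\ne y(x)]$. A query learner has *excess error* $\epsilon$ on a family if
$$\mathbb{E}[\mathrm{err}(h)]\le\inf_{c\in\mathcal{C}}\mathrm{err}(c)+\epsilon$$
for every $\mu$ in the family and every $y$. High-probability guarantees convert to this form by repetition and validation. Unless stated otherwise, $\mathcal{C}$ is the class of halfspaces $\mathrm{sign}(\langle w,x\rangle-\theta)$.

A *statistical learner* keeps its label queries. In place of examples, it may request $\mathbb{E}_\mu[\psi(x,y(x))]$ up to an additive tolerance, for any $\psi$ with values in $[-1,1]$. It has *cost* $Q$ if it makes at most $Q$ queries of the two kinds in total, with tolerance at least $1/Q$. Its computation is unrestricted.

A *passive Gaussian learner* receives only independent pairs $(x,Y)$ with $x\sim\gamma$, where $Y\in\{\pm1\}$ may be random given $x$. We require it to meet its excess error with probability $9/10$.

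**Limitations of the Gaussian Learner:** The algorithm of [3] uses queries to find the few directions along which the smoothed labels vary, and discards all others. In our setting, the correlation of a halfspace $c$ with the labels is $\mathbb{E}_\gamma[y\,p\,c]$. A direction can therefore matter through $p$ even if $y$ is constant along it, and $p$ cannot be queried.

## 3 Algorithms

Norms and inner products of functions are taken in $L_2(\gamma)$ unless marked otherwise. For $\rho^2+\sigma^2=1$, define the noise operator
$$T_\rho f(x)=\mathbb{E}_{\xi\sim\gamma}[f(\rho x+\sigma\xi)].$$

Our first procedure turns a query learner on $\mathbb{R}^{2n}$ into a passive Gaussian learner on $\mathbb{R}^n$. It generates the label function itself, and stores the true labels in a small perturbation of the marginal.

Write points of $\mathbb{R}^{2n}$ as $(x,u)$, and let $u^{(1)},\dots,u^{(B)}\in\mathbb{R}^m$ be disjoint blocks of coordinates of $u$. With $N=m^B$ and $G\sim\mathcal{N}(0,I_N)$, set
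$$\Psi(u)=\bigotimes_{j=1}^B\frac{u^{(j)}}{|u^{(j)}|},\qquad P(u)=\langle G,\Psi(u)\rangle,\qquad F(u)=\mathrm{sign}\,P(u), \tag{2}$$
where $0/|0|$ denotes a fixed unit vector.

> **Algorithm 1: Query Elimination**
>
> **Require:** Query learner $\mathcal{A}$, examples $(x,Y)$, parameters $\sigma,\beta,m,B$
>
> 1. Draw $G$ and run $\mathcal{A}$, answering each label query $(x,u)$ with $F(u)$.
> 2. Whenever $\mathcal{A}$ requests an example:
>    - Draw $(x,Y)$, a point $u\sim\gamma$, and a random sign $\zeta$ with mean $\beta Y$.
>    - If $F(u)\ne\zeta$, negate $u^{(1)}$.
>    - Set $(x',u')=\rho(x,u)+\sigma\xi$ with fresh $\xi\sim\gamma$, and return $((x',u'),F(u'))$.
> 3. Given the output $g$ of $\mathcal{A}$, draw fresh $u,\xi\sim\gamma$ and record the candidate $x\mapsto g(\rho x+\sigma\xi,u)$.
> 4. Perform Steps 1–3 independently $\lceil540/\sigma\rceil$ times, and return the best candidate on a validation sample.

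Our second procedure is a query learner. It uses polynomials of high degree on a small subspace and of low degree elsewhere. Given integers $k$ and $K$, let $\mathcal{V}(U)$ be the space of polynomials of total degree at most $K$ whose degree in the coordinates of $U^\perp$ is at most $k$. This space grows with $U$ and has an orthonormal Hermite basis. For a basis element $b$, we have $\langle\ell p,b\rangle=\mathbb{E}_\mu[\ell b]$. The projection of $\ell p$ onto $\mathcal{V}(U)$ can therefore be estimated from examples.

> **Algorithm 2: Subspace Learner**
>
> **Require:** Parameters $k,K,\rho,\lambda,I,A,\alpha,R$ (see Appendix C)
>
> Set $H_1=0$. For $t=1,\dots,R$:
>
> 1. Set $h_t=\mathrm{sign}\,H_t$, $\ell=y\min\{1,e^{-yH_t}\}$, and $f=T_\rho\ell$.
> 2. Estimate $M=\mathbb{E}_\gamma[\nabla f\nabla f^\top]$ using label queries. Let $U_0$ be spanned by the eigenvectors of the estimate with eigenvalue at least $\lambda$.
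> 3. For $i=0,\dots,I-1$:
>    - Compute an estimate $\hat\pi_i$ of the projection of $p$ onto $\mathcal{V}(U_i)$.
>    - Let $M_i$ be the compression of $\mathbb{E}_\gamma[\nabla\hat\pi_i\nabla\hat\pi_i^\top]$ to $U_i^\perp$.
>    - Form $U_{i+1}$ by adding to $U_i$ the eigenvectors of $M_i$ with eigenvalue at least $\lambda$.
> 4. Estimate the projection of $\ell p$ onto $\mathcal{V}(U_I)$, and normalize it to obtain $g_t$ (with $g_t=0$ if the estimate is zero).
> 5. Set $H_{t+1}=H_t+\alpha(Ag_t-h_t)$.
>
> Return $h_t$ for a uniformly random $t$.

**Computational Complexity:** Algorithm 1 spends $\mathrm{poly}(N,n)$ time per request of $\mathcal{A}$. The running time of Algorithm 2 is polynomial in $d$, $1/\epsilon$, and
$$\dim\mathcal{V}(U_I)\le(d+1)^k(K+1)^{\dim U_I}. \tag{3}$$
Both $K$ and $\dim U_I$ will be $\mathrm{poly}(1/\epsilon)$, so $k$ alone determines the exponent of $d$.

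## 4 Theoretical Bounds

Implied constants may depend on $s$ but on no other parameter. The proofs appear in the supplementary material.

### 4.1 Preliminary Definitions and Results

**Noise Sensitivity:** For a class $\mathcal{C}$ of Boolean functions, let
$$\nu_\sigma(\mathcal{C})=\sup_{c\in\mathcal{C}}\ \Pr_{x,\xi\sim\gamma}[c(x)\ne c(\rho x+\sigma\xi)].$$
Halfspaces satisfy $\nu_\sigma\le\sigma/2$.

**Lower Bounds without Queries:** We use three published bounds for passive Gaussian learning of halfspaces in $\mathbb{R}^n$ with excess error $\epsilon'$.

- **(H1)** For fixed small $\epsilon'$ and large $n$, every statistical query algorithm makes $2^{n^{\Omega(1)}}$ queries or uses tolerance $n^{-\Omega(1/\epsilon'^2)}$ [6].
- **(H2)** If learning $j$-sparse parities with noise requires time $n^{\Omega(j)}$, then every algorithm requires time $n^{\Omega(\log(1/\epsilon'))}$ [7].
- **(H3)** Under the subexponential LWE assumption of [8], for constants $b<2$ and $b'>0$ and any $\epsilon'\le(\log n)^{-1/2-b'}$, every algorithm requires time $\min\{n^{\Omega((\epsilon'\sqrt{\log n})^{-b})},2^{n^{0.99}}\}$ [8].

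### 4.2 Main Results

**General Bounds:** The reduction applies to any class $\mathcal{C}$ on $\mathbb{R}^n$. We also view its members as functions on $\mathbb{R}^{2n}$ that ignore $u$.

**Theorem 4.1.** *Let $s\ge0$, $\eta\in(0,\frac14]$ and $\sigma\in(0,\frac12]$. Set $\epsilon=\eta\sigma^{s+1}/\sqrt{s!}$, and suppose that $m=\lfloor\sqrt n\rfloor\ge\sigma^{-2}$. Let $\mathcal{A}$ be a query learner for $\mathcal{C}$ with excess error $\epsilon$ on the isotropic members of $\mathcal{P}_s(\eta)$ in dimension $2n$, and with running time*
$$Q\le\epsilon^3m^{\lfloor\sigma^{-2}\rfloor}/1500. \tag{4}$$
*Then Algorithm 1 is a passive Gaussian learner for $\mathcal{C}$ with excess error $\nu_\sigma(\mathcal{C})+17\sigma$ and running time $\mathrm{poly}(Q,n,1/\epsilon)$.*

The label function in (2) has to meet two opposing requirements. It must be stable under the noise that makes the marginal log-concave, and it must remain unpredictable after $Q$ queries. The sign of a random form of degree $B\le\sigma^{-2}$ does both.

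**Theorem 4.2.** *For $\epsilon\in(0,\frac12)$, Algorithm 2 learns halfspaces with excess error $\epsilon$ using $\mathrm{poly}(d/\epsilon)$ label queries. Its running time and number of examples are at most*

1. *$d^{O(\epsilon^{-2/3})}\,2^{\mathrm{poly}(1/\epsilon)}$ on $\mathcal{L}$;*
2. *$d^{O((\eta/\epsilon)^{2/(s+1)})}\,2^{\mathrm{poly}(1/\epsilon)}$ on $\mathcal{P}_s(\eta)$, for $s\ge1$ and $\epsilon\le\eta$.*

The exponent $2/3$ has the same source in both theorems. A log-concave density can oscillate at scale $\sigma$ with amplitude of order $\sigma^2$. Such an oscillation affects a halfspace only within distance $\sigma$ of its boundary, and so changes the error by about $\sigma^3$. Detecting it requires polynomials of degree $\sigma^{-2}$.

A log-concave density can also have kinks, which this calculation ignores. Concavity gives all kinks the same sign, so they cannot cancel in the low-degree moments of the marginal. Step 3 of Algorithm 2 uses those moments to find the directions in which kinks matter.

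**Applications to Specific Families:** Combining the theorems with (H1) gives the optimal exponents, with no computational assumption.

**Corollary 4.1.** *Fix $\epsilon$ and let $d$ be sufficiently large. The least cost of a statistical learner for halfspaces with excess error $\epsilon$ is*

1. *$d^{\Theta(\epsilon^{-2/3})}$ on $\mathcal{L}$, if $\epsilon$ is sufficiently small;*
2. *$d^{\Theta((\eta/\epsilon)^{2/(s+1)})}$ on $\mathcal{P}_s(\eta)$, if $s\ge1$ and $\epsilon/\eta$ is sufficiently small.*

*Both lower bounds hold even for exactly isotropic marginals.*

In particular, a bounded exponent is possible only if the perturbation $\eta$ is $O(\epsilon)$. For unrestricted algorithms, we obtain the following.

**Corollary 4.2.** *Consider query learners for halfspaces that succeed on all isotropic log-concave marginals, or just on the isotropic members of $\mathcal{P}_2(\eta)$ for some fixed $\eta$.*

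1. *Under the assumption of (H2), none runs in time $\phi(\epsilon)\,\mathrm{poly}(d)$, for any function $\phi$.*
2. *Under the assumption of (H3), none runs in time $\mathrm{poly}(d)\exp(\epsilon^{-a})$, for any constant $a<2/3$.*

## 5 Conclusion

We have shown that the speed-up from membership queries under the Gaussian does not extend to unknown log-concave marginals. Near the Gaussian, queries reduce the exponent of $d$ from $\epsilon^{-2}$ to $\epsilon^{-2/3}$, and statistical learners can reduce it no further.

Our lower bounds apply to the family of all log-concave marginals, whereas our algorithm needs a bounded density ratio. The exact exponent without that restriction remains open. In addition, our hard instances have optimal error close to $1/2$, and it would be of interest to quantify the value of queries when the optimal error is small.

---

# Supplementary Material

## A Gaussian Facts

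We use standard Hermite analysis [17, Ch. 11]. Write $f=\sum_jf_j$ for the Hermite decomposition and $P_K$ for the projection onto total degree at most $K$. The operator $T_\rho$ is self-adjoint, $T_\rho f=\sum_j\rho^jf_j$, and $\mathbb{E}|\nabla f|^2=\sum_jj\|f_j\|^2$. The last identity gives the Poincaré inequality $\mathrm{Var}(f)\le\mathbb{E}|\nabla f|^2$.

For $x'=\rho x+\sigma\xi$, we have
$$\mathbb{E}(f(x)-f(x'))^2=2\sum_j(1-\rho^j)\|f_j\|^2,\qquad 1-\rho^j\le\min\{1,j(1-\rho)\}. \tag{5}$$

If $|f|\le1$, differentiating the Gaussian kernel gives, for unit $v$,
$$\partial_v^jT_\rho f(x)=(\rho/\sigma)^j\,\mathbb{E}\big[f(\rho x+\sigma\xi)\,\mathrm{He}_j(\langle v,\xi\rangle)\big],\qquad|\partial_v^jT_\rho f|\le\sqrt{j!}\,\sigma^{-j}. \tag{6}$$

If $z,z'$ are jointly Gaussian, standard, and have correlation $\cos\vartheta$, then
$$\Pr[\mathrm{sign}(z-\theta)\ne\mathrm{sign}(z'-\theta)]\le\vartheta/\pi, \tag{7}$$
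with equality for $\theta=0$. Indeed, the stationary process $z\cos t+\xi\sin t$ crosses $\theta$ at most twice per period, and exactly twice if $\theta=0$.

Since $\arcsin\sigma\le\pi\sigma/2$, (7) gives $\nu_\sigma\le\sigma/2$ for halfspaces. Taking $\rho=1-1/K$ in (5) then shows that every halfspace $c$ satisfies
$$\|c-P_Kc\|\le2K^{-1/4}. \tag{8}$$

## B Analysis of Query Elimination (Theorem 4.1)

Set $\beta=\epsilon/\sigma=\eta\sigma^s/\sqrt{s!}$. Let $B$ be the least integer that is at least $3$ and satisfies $m^B\ge1500Q/\epsilon^3$. By (4), $B\le\sigma^{-2}\le m$, so the blocks fit inside $u$. Minimality gives $N=\mathrm{poly}(Q,n,1/\epsilon)$, which proves the running time bound. We write $T=T_\rho$ and $a(x)=\mathbb{E}[Y\mid x]$.

### B.1 The simulated marginal

Fix $G\ne0$. Negating any one block preserves $\gamma$ and flips $F$ almost everywhere. Given $\zeta$, the adjusted point $u$ therefore has density $1+\zeta F(u)$ with respect to $\gamma$, and so $(x,u)$ has density $1+\beta a(x)F(u)$. Since $T$ is self-adjoint, the points given to $\mathcal{A}$ are independent with density
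$$p_G(x,u)=1+\beta\,Ta(x)\,TF(u). \tag{9}$$

Applying (6) to $(x,u)\mapsto a(x)F(u)$ shows that $p_G$ satisfies (1).

The function $TF$ is odd in each of the $B\ge3$ blocks. A monomial of degree at most two omits one of these blocks, so it is orthogonal to $p_G-1$. Hence the marginal is exactly isotropic.

Thus $\mathcal{A}$ faces a valid instance with label function $F$. Define
$$\mathrm{cor}_G(g)=\mathbb{E}_\gamma[g(x,u)F(u)p_G(x,u)]=1-2\,\mathrm{err}(g).$$
Averaging the guarantee of $\mathcal{A}$ over $G$ gives
$$\mathbb{E}[\mathrm{cor}_G(g)]\ge\mathbb{E}[\mathrm{cor}_G(c)]-2\epsilon\qquad\text{for all }c\in\mathcal{C}. \tag{10}$$

### B.2 Two properties of the label function

**Lemma B.1.** *Suppose that a randomized procedure accesses $G$ only through at most $q\le N$ adaptive evaluations of $P$. Then there is a coupling with a vector $G'\sim\mathcal{N}(0,I_N)$, independent of the procedure's output, whose label function $F'$ satisfies*
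$$\mathbb{E}\|F-F'\|_{L_1(\gamma)}\le6(q/N)^{1/3}.$$

*Proof.* Condition on all randomness other than $G$. By Gram–Schmidt and padding, we may assume that the procedure observes $G$ along exactly $q$ adaptively chosen orthonormal vectors. Let $\Pi$ be the projection onto their span. By induction, the observations are independent standard normals, and given them, $G-\Pi G$ is standard Gaussian on the orthogonal complement.

Let $G'=G-\Pi G+\Pi G''$ for a fresh standard Gaussian $G''$. Given the observations, $G'$ is standard Gaussian, so it is independent of the output. Moreover, $\mathbb{E}|G-G'|^2=2q$.

Write $P'=\langle G',\Psi\rangle$. Since $\mathbb{E}_u[\Psi\Psi^\top]=I_N/N$, we have $\mathbb{E}(P(u)-P'(u))^2=2q/N$ for a fresh $u$. Since $P(u)$ is standard normal,
$$\Pr[F(u)\ne F'(u)]\le\Pr[|P(u)|\le t]+\Pr[|P(u)-P'(u)|\ge t]\le t+\frac{2q}{Nt^2}.$$
Take $t=(q/N)^{1/3}$. ∎

**Lemma B.2.** *The function $\kappa(u)=\mathbb{E}_G[F(u)\,TF(u)]$ takes values in $[0,1]$, and its mean $\bar\kappa$ is at least $1/10$.*

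*Proof.* Clearly $\kappa\le1$. Let $u'=\rho u+\sigma\xi$, and let $t_j$ be the cosine of the angle between $u^{(j)}$ and $u'^{(j)}$. The correlation of $P(u)$ and $P(u')$ is $\prod_jt_j$, so the equality case of (7) gives
$$\kappa(u)=\frac2\pi\,\mathbb{E}\Big[\arcsin\prod_jt_j\ \Big|\ u\Big].$$

Given $u$, the $t_j$ are independent. Their odd moments are non-negative, because the density of $u'^{(j)}$ at a point with $t_j>0$ is at least its density at the opposite point. The power series of $\arcsin$ contains only odd powers, with non-negative coefficients. Hence $\kappa(u)\ge\frac2\pi\prod_j\mathbb{E}[t_j\mid u]\ge0$.

Keeping only the degree-one Hermite part of $z\mapsto z/|z|$ on $\mathbb{R}^m$, and using $\mathrm{Var}|z|\le1$, we obtain
$$\mathbb{E}[t_j]\ge\rho\,(\mathbb{E}|z|)^2/m\ge\rho(1-1/m).$$
As $3\le B\le\min\{m,\sigma^{-2}\}$ and $\sigma\le\frac12$, we have $\rho^B\ge\frac9{16}$ and $(1-1/m)^B\ge\frac8{27}$. The blocks are independent, so $\bar\kappa\ge\frac1{3\pi}\ge\frac1{10}$. ∎

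### B.3 Extracting a passive classifier

A run of $\mathcal{A}$ uses $q\le2Q$ evaluations of $P$. Since $T$ contracts $L_1(\gamma)$ and $\beta\le\frac14$, (9) and Lemma B.1 give
$$\mathbb{E}|\mathrm{cor}_G(g)-\mathrm{cor}_{G'}(g)|\le(1+2\beta)\,\mathbb{E}\|F-F'\|_{L_1(\gamma)}\le9(q/N)^{1/3}\le\epsilon. \tag{11}$$

Let $h$ be the candidate recorded in Step 3, let $u$ be the point drawn there, and set $V=\langle a,h\rangle$. Averaging over $\xi$ gives $\mathbb{E}[V\mid g,u]=\langle Ta,g(\cdot,u)\rangle$. Since $G'$ is independent of $g$ and $\mathbb{E}_{G'}[F'(u)]=0$,
$$\mathbb{E}[\mathrm{cor}_{G'}(g)]=\beta\,\mathbb{E}[\kappa(u)V].$$
Similarly, $\mathbb{E}[\mathrm{cor}_G(c)]=\beta\bar\kappa V_c$, where
$$V_c=\langle Ta,c\rangle=\langle a,Tc\rangle\ge\langle a,c\rangle-2\nu_\sigma(\mathcal{C}).$$

Substituting into (10) and (11) yields $\mathbb{E}[\kappa(u)V]\ge\bar\kappa V_c-3\sigma$. By Lemma B.2,
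$$\mathbb{E}[\kappa(u)(V-V_c+31\sigma)]\ge\sigma/10.$$
The integrand is at most $18$, and it is non-positive unless $V>V_c-31\sigma$. This event therefore has probability at least $\sigma/180$. When it occurs,
$$\Pr[h(x)\ne Y]\le\Pr[c(x)\ne Y]+\nu_\sigma(\mathcal{C})+15.5\sigma.$$

Choose $c$ with error within $\sigma/2$ of the infimum. With probability at least $1-e^{-3}$, some repetition produces such a candidate. A validation sample of size $O(\sigma^{-2}\log(1/\sigma))$ estimates all candidates' errors to within $\sigma/2$ with probability $19/20$. The selected candidate thus has excess error at most $\nu_\sigma(\mathcal{C})+17\sigma$ with probability at least $9/10$. ∎

## C Analysis of the Subspace Learner (Theorem 4.2)

Both families satisfy
$$p\le2,\qquad|\nabla p|\le4\ \text{ almost everywhere}. \tag{12}$$
For $\mathcal{P}_s(\eta)$ with $s\ge1$, this is immediate. For $\mathcal{L}$, let $\psi$ be the restriction of $\log p$ to a line. Concavity of $\psi(z)-z^2/2$ gives $\psi(z+t)\le\psi(z)+t\psi'(z)+t^2/2$. Since $\psi$ varies by at most $\log4$, taking $t=-\psi'(z)$ shows that $|\psi'|\le\sqrt{2\log4}<2$.

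### C.1 Approximation along a line

Fix a real even Schwartz function $J$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Then $\int J=1$, and all higher moments of $J$ vanish.

Let $E=\mathrm{sign}-J*\mathrm{sign}$. This function decays rapidly, and its distributional derivative is $2\delta_0-2J$. Integration by parts shows that all moments of $E$ vanish. In particular, $E=E_2''$ for a rapidly decaying function $E_2$.

Let $W$ be the convolution of $J(t/2)^2$ with $(1+t^2)^{-1}$, scaled by a constant so that $W\ge|E_2|$. Its Fourier transform is supported in $[-1,1]$. Both $W$ and its derivatives are integrable and vanish at infinity. Set $\tilde J=-W'''/2$ for the family $\mathcal{L}$, and $\tilde J=0$ for $\mathcal{P}_s(\eta)$.

For $r\ge1$, let $k=\lceil6r^2\rceil$, $J_r(t)=rJ(rt)$ and $\tilde J_r(t)=r\tilde J(rt)$. With $\Pi_j$ the univariate Hermite projection onto degree at most $j$, define
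$$Lc=\Pi_0c+(\Pi_k-\Pi_0)(J_r*c),\qquad\tilde Lc=(\Pi_k-\Pi_0)(\tilde J_r*c). \tag{13}$$

**Lemma C.1.** *Let $c(z)=\mathrm{sign}(z-\theta)$ on $\mathbb{R}$, and let $\varphi$ be the standard normal density. There is a constant $C$ such that:*

1. *If $p:\mathbb{R}\to\mathbb{R}$ satisfies (1), then $|\langle p,c-Lc\rangle|\le C\eta r^{-(s+1)}$.*
2. *If $\frac12\le p\le2$ and $p\varphi$ is log-concave, then $|\langle p,c-Lc\rangle|\le Cr^{-3}+\langle p,\tilde Lc\rangle$.*

*Proof.* For $j\ge1$, the $j$-th derivative of $J_r*c$ is $2J_r^{(j-1)}(\cdot-\theta)$. By Fourier inversion, it is bounded by $r^j\int|J|$. The $j$-th normalized Hermite coefficient is the Gaussian mean of this derivative divided by $\sqrt{j!}$. For $j>k$ we have $r^{2j}/j!\le(er^2/j)^j\le2^{-j}$, so
$$\|J_r*c-\Pi_k(J_r*c)\|=O(2^{-k/2}). \tag{14}$$
The same bound holds for $\tilde J$.

Let $\bar p=p-\Pi_0p$ and $\omega=\bar p\varphi$. The functions $Lc$ and $\Pi_k(J_r*c)$ differ by a constant, and $c-Lc$ has mean zero. Hence (14) gives
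$$\langle p,c-Lc\rangle=\int E(r(z-\theta))\,\omega(z)\,dz+O(2^{-k/2}\|\bar p\|). \tag{15}$$

In the first case, $\|\bar p\|\le\eta$ and $|\omega^{(s)}|=O(\eta)$. Expand $\omega$ about $\theta$ to order $s-1$. The polynomial part integrates to zero against $E(r(z-\theta))$, and the remainder contributes $O(\eta r^{-(s+1)})$.

In the second case, write $p\varphi=e^\chi$ with $\chi$ concave. The argument following (12) gives $|\chi'|\le|z|+2$. Thus $(p\varphi)''\le p\varphi\,(\chi')^2$ as measures, and so $\omega''\le C_0\,dz$ for a constant $C_0$. This implies
$$|\omega''|\le2C_0\,dz-\omega''.$$
We integrate by parts twice, apply this inequality, and integrate by parts again:
$$\begin{aligned}\Big|\int E(r(z-\theta))\,\omega(z)\,dz\Big|&\le r^{-2}\int W(r(z-\theta))\,|\omega''|(dz)\\&\le2C_0r^{-3}\int W-\int W''(r(z-\theta))\,\omega(z)\,dz.\end{aligned}$$
Since $-W''(r(z-\theta))=(\tilde J_r*c)(z)$, the right-hand side equals $O(r^{-3})+\langle\bar p,\tilde J_r*c\rangle$. By (14), this is $O(r^{-3})+\langle p,\tilde Lc\rangle$. Substituting into (15) completes the proof. ∎

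### C.2 Parameters and estimation

Set $A=1+\int|J|+\int|\tilde J|$ and $\epsilon_0=\epsilon/(44A)$, and let
$$K=\lceil\epsilon_0^{-4}\rceil,\qquad\lambda=\epsilon_0^2,\qquad\rho=1-\frac\lambda K,\qquad I=\Big\lceil\frac{6K}\lambda\log\frac1{\epsilon_0}\Big\rceil,\qquad\alpha=\frac\epsilon{16A^2},\qquad R=\Big\lceil\frac4{\alpha\epsilon}\Big\rceil.$$
Choose the least $r\ge1$ for which the term $Cr^{-3}$ or $C\eta r^{-(s+1)}$ in Lemma C.1 is at most $\epsilon_0$. Then $k=O(\epsilon^{-2/3})$ or $k=O((\eta/\epsilon)^{2/(s+1)})$, respectively.

By (6), for independent $x,\xi,\xi'\sim\gamma$,
$$M=(\rho/\sigma)^2\,\mathbb{E}\big[\ell(\rho x+\sigma\xi)\,\ell(\rho x+\sigma\xi')\,\xi\xi'^\top\big],\qquad\mathrm{tr}\,M\le\sigma^{-2}\le K/\lambda.$$
A symmetrized empirical average using $\mathrm{poly}(d/\epsilon)$ label queries therefore estimates $M$ to within $\lambda/2$ in operator norm.

Each coefficient in Steps 3 and 4 is the mean of a random variable with second moment at most $2$. Hence $\mathrm{poly}(1/\epsilon)\dim\mathcal{V}(U_i)$ fresh examples estimate a projection onto $\mathcal{V}(U_i)$ to within $\epsilon_0$ in norm. By Chebyshev's inequality and a union bound, we can make all of these estimates accurate with probability at least $1-\epsilon/4$. We condition on this event.

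It follows that $\dim U_0\le2K/\lambda^2$, and that
$$\|\partial_vf\|^2=v^\top Mv\le\tfrac32\lambda\qquad\text{for all unit }v\perp U_0. \tag{16}$$
Moreover, $\mathrm{tr}\,M_i\le K\|\hat\pi_i\|^2\le9K$, so each pass of Step 3 adds at most $9K/\lambda$ dimensions. (The algorithm halts with an arbitrary output if these dimension bounds fail.) Thus $\dim U_I=\mathrm{poly}(1/\epsilon)$, and (3) gives the stated resource bounds.

### C.3 One round of the algorithm

**Lemma C.2.** *In every round, and for every halfspace $c$,*
$$\mathbb{E}_\mu[\ell c]\le A\,\mathbb{E}_\mu[\ell g_t]+\epsilon.$$

*Proof.* Let $S$ be the norm of the projection of $\ell p$ onto $\mathcal{V}(U_I)$. The accuracy of Step 4 gives $\mathbb{E}_\mu[\ell g_t]\ge S-2\epsilon_0$. It therefore suffices to show that
$$\langle\ell p,c\rangle\le AS+42A\epsilon_0. \tag{17}$$

Let $w$ be the unit normal of $c$. Consider any $i<I$ with $w\notin U_i$, and let $v$ be the unit vector along the component of $w$ in $U_i^\perp$. On each line parallel to $v$, the function $c$ is an increasing threshold. We apply (13) on each such line, so that $\Pi_0$ and $\Pi_k$ act on the coordinate $\langle v,x\rangle$.

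The convolutions in (13) are signed mixtures of translates of $c$. The operators $\Pi_0$ and $\Pi_k-\Pi_0$ are orthogonal projections that commute with $P_K$. By (8), each $b\in\{Lc,\tilde Lc\}$ thus satisfies
$$\|b\|\le A,\qquad\|b-P_Kb\|\le2A\epsilon_0,\qquad P_Kb\in\mathcal{V}(U_i). \tag{18}$$
The last property holds because $b$ depends only on the coordinates in $U_i$ and on $\langle v,x\rangle$, and has degree at most $k$ in the latter.

*Case 1: $\langle p,\tilde Lc\rangle\le7A\epsilon_0$ for some such $i$.* Let $e=c-Lc$, so that $\|e\|\le2A$ and $\|e-P_Ke\|\le4A\epsilon_0$. We decompose
$$\langle\ell,pe\rangle=\langle\ell-f,pe\rangle+\langle f-\Pi_0f,pe\rangle+\langle\Pi_0f,pe\rangle. \tag{19}$$

The first term equals $\langle\ell,pe-T_\rho(pe)\rangle$, so it is at most $\mathbb{E}|(pe)(x)-(pe)(x')|$ for $x'=\rho x+\sigma\xi$. By (5) and (12),
$$\mathbb{E}(e(x)-e(x'))^2\le2\lambda\|e\|^2+2\|e-P_Ke\|^2\le40A^2\epsilon_0^2,\qquad\mathbb{E}(p(x)-p(x'))^2\le32\epsilon_0^2.$$
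By Cauchy–Schwarz, the first term is at most $(2\sqrt{40}+2\sqrt{32})A\epsilon_0\le25A\epsilon_0$.

For the second term, the Poincaré inequality along $v$ and (16) give $\|f-\Pi_0f\|\le\sqrt{3/2}\,\epsilon_0$. Since $\|pe\|\le4A$, this term is at most $5A\epsilon_0$.

For the third term, $\Pi_0f$ is constant on each line parallel to $v$ and bounded by one. Applying Lemma C.1 on each line and averaging bounds this term by $\epsilon_0+\langle p,\tilde Lc\rangle\le8A\epsilon_0$.

Hence $\langle\ell p,e\rangle\le38A\epsilon_0$. Since $\mathcal{V}(U_i)\subset\mathcal{V}(U_I)$, (18) gives $\langle\ell p,Lc\rangle\le AS+4A\epsilon_0$. Adding these bounds proves (17).

*Case 2: $\langle p,\tilde Lc\rangle>7A\epsilon_0$ for every such $i$.* By (18) and the accuracy of $\hat\pi_i$, we have $\langle\hat\pi_i,P_K\tilde Lc\rangle>2A\epsilon_0$. As $\Pi_0P_K\tilde Lc=0$, it follows that
$$v^\top M_iv=\|\partial_v\hat\pi_i\|^2\ge\|\hat\pi_i-\Pi_0\hat\pi_i\|^2>4\lambda.$$

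Let $v_+$ be the projection of $v$ onto $U_{i+1}$. By construction, $v^\top M_iv\le\lambda+9K|v_+|^2$, so $|v_+|^2\ge\lambda/(3K)$. Therefore
$$\mathrm{dist}(w,U_{i+1})^2\le\Big(1-\frac\lambda{3K}\Big)\mathrm{dist}(w,U_i)^2.$$
This also holds trivially if $w\in U_i$, and so $\mathrm{dist}(w,U_I)\le\epsilon_0$.

By (7), there is a halfspace $c'$ with normal in $U_I$ and $\|c-c'\|_{L_1(\gamma)}\le\epsilon_0$. Since $P_Kc'\in\mathcal{V}(U_I)$, (8) and (12) give $\langle\ell p,c\rangle\le S+6\epsilon_0$, which implies (17). ∎

### C.4 Boosting

We follow [15], and include the argument because our updates are bounded only in $L_2$. Let $\Lambda(z)=1-z$ for $z\le0$ and $\Lambda(z)=e^{-z}$ for $z>0$. Its derivative $-\min\{1,e^{-z}\}$ is $1$-Lipschitz. The update $D_t=Ag_t-h_t$ satisfies $\mathbb{E}_\mu[D_t^2]\le8A^2$, so
$$\mathbb{E}_\mu[\Lambda(yH_{t+1})]\le\mathbb{E}_\mu[\Lambda(yH_t)]-\alpha\,\mathbb{E}_\mu[\ell D_t]+4A^2\alpha^2. \tag{20}$$

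We have $\ell(c-h_t)\ge y(c-h_t)$ pointwise. Indeed, $\ell=y$ wherever $h_t\ne y$. Elsewhere, $y(c-h_t)\le0$ and $\ell/y\in[0,1]$. Lemma C.2 thus gives
$$\mathbb{E}_\mu[\ell D_t]\ge2\big(\mathrm{err}(h_t)-\mathrm{err}(c)\big)-\epsilon.$$

The potential in (20) starts at one and is non-negative. Summing over $t$ yields
$$\frac2R\sum_{t=1}^R\big(\mathrm{err}(h_t)-\mathrm{err}(c)\big)\le\epsilon+\frac1{\alpha R}+4A^2\alpha\le\frac{3\epsilon}2.$$
The output therefore has expected excess error at most $3\epsilon/4$ when all estimates are accurate. Adding the failure probability $\epsilon/4$ proves the theorem. ∎

## D Applications to Specific Families (Corollaries 4.1 and 4.2)

We take $d=2n$; an odd dimension is handled by adding an unused coordinate to $u$. Throughout, $\sigma=(\sqrt{s!}\,\epsilon/\eta)^{1/(s+1)}$.

### D.1 Proof of Corollary 4.1

Algorithm 2 uses examples only to estimate means of functions with second moment at most $2$. Clipping such a function at level $Z$ changes its mean by at most $2/Z$. Each estimate can therefore be obtained from one statistical query of tolerance $(\epsilon/\dim\mathcal{V}(U_I))^{O(1)}$. The upper bounds follow from Theorem 4.2.

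For the lower bounds, it suffices to treat $\mathcal{P}_s(\eta)$, since $\mathcal{P}_2(\frac14)\subset\mathcal{L}$. Let $\mathcal{A}$ be a statistical learner of cost $Q$. We run Algorithm 1 with $B=\lfloor\sigma^{-2}\rfloor$, and simulate each statistical query $\psi$ as follows.

The auxiliary randomness in Step 2 consists of $u$, $\xi$, and a uniform variable that determines $\zeta$ from $Y$. Once it is fixed, the simulated example is a function of $(x,Y)$. This function is determined by three evaluations of $P$, at $u$ and at the two possible values of $u'$.

Average $\psi$ over $Q_0=\lceil8Q^2\log(2Q/\epsilon)\rceil$ independent draws of the auxiliary randomness. Submit the resulting function of $(x,Y)$ as a statistical query with tolerance $1/(2Q)$. By Hoeffding's inequality, all answers given to $\mathcal{A}$ are valid except with probability $\epsilon$. Hence (10) holds with $4\epsilon$ in place of $2\epsilon$.

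The run accesses $G$ through at most $q=3QQ_0$ evaluations of $P$. There are two possibilities.

- If $9(q/N)^{1/3}>\epsilon$, then $Q\ge d^{\Omega(\sigma^{-2})}$ for large $d$, because $N=m^{\lfloor\sigma^{-2}\rfloor}$.
- Otherwise, (11) holds, and Appendix B.3 applies with larger constants. Performing the validation by statistical queries, we obtain a passive Gaussian learner with excess error $O(\sigma)$. It makes $O(Q/\sigma)$ statistical queries with tolerance $\Omega(\min\{1/Q,\sigma\})$. By (H1), $Q\ge d^{\Omega(\sigma^{-2})}$.

Since $\sigma^{-2}=\Theta((\eta/\epsilon)^{2/(s+1)})$, this proves the lower bounds. ∎

### D.2 Proof of Corollary 4.2

Take $s=2$, so that $\epsilon=\eta\sigma^3/\sqrt2$ with $\eta$ fixed.

Suppose first that a learner runs in time $\phi(\epsilon)d^{C_1}$. For every sufficiently small fixed $\sigma$, condition (4) holds once $n$ is large. Theorem 4.1 then gives a passive Gaussian learner with excess error $18\sigma$ and running time $\phi_2(\sigma)n^{C_2}$, where $C_2$ does not depend on $\sigma$. This contradicts (H2) when $\sigma$ is small enough.

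Suppose next that a learner runs in time $\mathrm{poly}(d)\exp(\epsilon^{-a})$, where we may assume $0<a<2/3$. Take $\sigma=n^{-1/10}$. Since $3a<2$, condition (4) again holds for large $n$. We obtain a passive Gaussian learner with excess error $18\sigma$ and running time $\exp(O(\sigma^{-3a}))$. This contradicts (H3) for any $b\in(3a,2)$. ∎
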